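\documentclass[12pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\te}{\mathbin{\vartriangleright_\exists}}
\newcommand{\ta}{\mathbin{\vartriangleright_\forall}}
\newcommand{\nte}{\mathbin{\ntriangleright_\exists}}
\newcommand{\teinv}{{\vartriangleright_\exists^{-1}}}
\newcommand{\tm}{\mathbin{\vartriangleright_\eta}}
\newcommand{\su}{\mathbin{\rightsquigarrow}}
\newcommand{\sm}{\mathbin{\rightsquigarrow_\eta}}

\title{Validating and eliciting deliberated judgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
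Cailloux and Meinard showed that a model of an individual's deliberated judgment can be validated by questioning her, provided that the analyst's set of arguments satisfies five conditions. In this article, we strengthen their theorem in three ways. We introduce a test in which the model must also defend its own replies, and obtain the same conclusions for this test under three conditions that are, taken together, strictly weaker. The original theorem is recovered as a special case. We then determine exactly when the original test is reliable and, in clear-cut situations, exactly when the new one is. Lastly, we show how to find a valid model. For a set of $n$ arguments satisfying our conditions, $k$ of which are resistant, a randomized interview needs $O(kn\log(1+n/k))$ questions on average, however the individual's perspective changes. The bound becomes $14kn$ under the original conditions, or when the set contains no cycle, and it is then optimal up to a constant factor for $k\geq2$. Under our conditions, deterministic interviews can need of the order of $n^2$ questions even when $k$ is logarithmic in $n$.
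\end{abstract}

\section{Introduction}

In their framework for decision aiding, \citet{CM} proposed that recommendations be based on the decision-maker's ``deliberated judgment'': the propositions supported by some argument that she would never regard as defeated. This judgment cannot be observed directly, because she may change her mind and because nobody knows all the arguments. Their main theorem nevertheless shows that a model of it can be validated from her answers to simple questions, if the analyst works with a ``clear and covering'' (CAC) set of arguments.

This guarantee asks much of the analyst. A CAC set already contains decisive arguments that settle every proposition. In ordinary practice, the analyst holds a claim, some objections to it and some replies to these objections. He does not hold a finished argument that anticipates them all.

The guarantee also leaves a practical task aside. It says that a suitable model exists, but neither how to reach it nor how many questions the decision-maker must answer.

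In this article, we address both limitations. We show that the first cannot be removed by weakening hypotheses alone: the original test is reliable if and only if the analyst's decisive arguments settle the topic. We therefore deepen the test, and prove a theorem that contains the original one and also applies to sets with no CAC subset. For clear-cut situations, we identify the exact domain of the test at every depth.

As for the second limitation, we give an interview that, for any finite set of arguments, constructs a model together with the evidence that it passes the test. When the set is CAC and has $n$ arguments, $k\geq2$ of them resistant, the worst-case expected number of questions needed to learn the deliberated judgment turns out to be of order exactly $kn$. Under our weaker conditions, we determine this number up to a logarithmic factor, and up to a constant factor in the absence of cycles. Our tools come from the grounded semantics of \citet{Dung} and from the work of \citet{AB} on bandit problems.

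Section~\ref{sec:core} recalls the framework. Section~\ref{sec:valid} deals with validation and Section~\ref{sec:elicit} with elicitation. Section~\ref{sec:disc} discusses the conditions and the related literature. Proofs are gathered in Appendix~\ref{sec:proofs}.

\section{Concepts and notations}
\label{sec:core}

All the notions of this section are due to \citet{CM}. Given a relation $\rho$ and a set $X$, we write $\rho(X)$ for the image $\{y\mid \exists x\in X: x\mathrel{\rho}y\}$.

\subsection{Deliberated judgment}

A \emph{decision situation} for an individual $i$ consists of a set $T$ of propositions, a set $S^*$ of arguments, a support relation ${\su}\subseteq S^*\times T$, and two relations ${\ta}\subseteq{\te}$ on $S^*$. We read $c\te s$ as ``$c$ \emph{trumps} $s$'': in at least one of her perspectives, $i$ finds that $c$ makes $s$ ineffective. We write $c\ta s$, and say that $c$ \emph{always trumps} $s$, when she finds so in every perspective. The negation of $c\ta s$ is written $c\nte s$.

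An argument is \emph{decisive} when nothing trumps it, and $D$ denotes the set of decisive arguments. The \emph{deliberated judgment} of $i$ is $T_i={\su}(D)$. A proposition is \emph{untenable} when all the arguments supporting it lie in ${\ta}(D)$. The situation is \emph{clear-cut} when every proposition outside $T_i$ is untenable. A set $X$ \emph{defends} $s$ when $\teinv(s)\subseteq{\ta}(X)$.

A \emph{model} $\eta$ is a pair of relations ${\sm}\subseteq S^*\times T$ and ${\tm}\subseteq S^*\times S^*$. It claims the propositions in $T_\eta={\sm}(S^*)$, and it is \emph{valid} when $T_\eta=T_i$.

\subsection{The known guarantee}

Let $S\subseteq S^*$ be the set of arguments with which the analyst works. Put $S_{\mathrm{dec}}=S\cap D$ and $S_{\mathrm{res}}=S\setminus{\te}(S_{\mathrm{dec}})$. Write $a\mathrel{Q}s$ when $a\te s$, or $a\te c\te s$ for some $c\in S^*$. The set $S$ is \emph{CAC} when it has the following five properties.
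\begin{description}
\item[Covering.] Every $x\notin S$ lies in ${\te}(S_{\mathrm{res}})$, or satisfies both ${\te}(x)\cap S\subseteq{\te}(S_{\mathrm{res}})$ and ${\su}(x)\subseteq{\su}(S_{\mathrm{res}})$.
\item[Answerability.] ${\te}(d)={\ta}(d)$ for all $d\in S_{\mathrm{dec}}$.
\item[Closure under reinstatement.] If $s\in S$ and $d\in S_{\mathrm{dec}}\setminus\{s\}$ does not trump $s$, then some $s'\in S$ trumps and supports all that $s$ does, and has $\teinv(s')\subseteq\teinv(s)\setminus{\ta}(d)$.
\item[Bounded width.] For some integer $j$, every $s\in S$ defended by $S_{\mathrm{dec}}$ is defended by at most $j$ of its members.
\item[Bounded length.] The lengths of the $Q$-chains in $S$ (repetitions allowed) are bounded.
\end{description}

A model is \emph{$S$-operationally valid} when two requirements are met. First, if $s\sm t$, then $s\su t$, and each $c\in S$ either satisfies $c\nte s$ or admits some $d$ with $d\tm c$ and $d\te c$. Second, if $t\notin T_\eta$, each $s\in S$ supporting $t$ admits some $d$ with $d\tm s$ and $d\te s$.

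\begin{known}[{\citealp[Theorem 2]{CM}}]
If $S$ is CAC, then the situation is clear-cut, some model is $S$-operationally valid, and every such model is valid.
\end{known}

\section{Empirical validation beyond CAC sets}
\label{sec:valid}

We first state our conditions and our test, and the theorem that links them. We then determine how far any such theorem can go. No set is assumed finite in this section.

\subsection{A wider guarantee and its conditions}

\subsubsection{Conditions}

The conditions refer to a set $\Delta\subseteq D$ of decisive arguments. The analyst need not know them, and they need not belong to $S$. We call \emph{resistant} the members of
\[
R=S\setminus{\ta}(\Delta).
\]

The first condition says that what a fully defended argument achieves could also be achieved by decisive arguments.

\begin{condition}[Reinstatement in principle]
\label{c:rein}
If $s\in R$ is defended by $\Delta$, then ${\te}(s)\subseteq{\ta}(\Delta)$ and ${\su}(s)\subseteq{\su}(\Delta)$.
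\end{condition}

The second says that the resistant arguments can stand in for those that the analyst lacks.

\begin{condition}[Representativeness]
\label{c:rep}
(a) ${\ta}(\Delta)\subseteq{\ta}(R)$. (b) Every $x\notin S$ lies in ${\te}(R)$, or satisfies both ${\te}(x)\cap R\subseteq{\te}(R)$ and ${\su}(x)\subseteq{\su}(R)$.
\end{condition}

The third involves no numerical bound, and it allows cycles among the other members of $S$.

\begin{condition}[No infinite regress]
\label{c:reg}
There is no infinite sequence $s_0,s_1,\dots$ of members of $R$, distinct or not, with $s_{j+1}\mathrel{Q}s_j$ for all $j$.
\end{condition}

\begin{definition}[Adequate set]
The set $S$ is \emph{adequate} iff Conditions~\ref{c:rein} to~\ref{c:reg} hold for some $\Delta\subseteq D$.
\end{definition}

\subsubsection{A deeper operational criterion}

Operational validity accepts any reply that $i$ confirms, without examining the reply itself. We let the examination continue. For $X\subseteq S^*$, put
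\begin{align*}
A_\eta(X)&=\{c\in S^*\mid\exists d\in X: d\tm c\text{ and }d\te c\},\\
\Psi_\eta(X)&=\{s\in S^*\mid\forall c\in S: c\nte s\text{ or }c\in A_\eta(X)\}.
\end{align*}
Thus $\Psi_\eta(X)$ contains the arguments that the model can uphold against $S$ using replies from $X$. Let $E_0=S^*$ and $E_\ell=\Psi_\eta(E_{\ell-1})$. Let $E_\infty$ be the union of all the sets $X$ such that $X\subseteq\Psi_\eta(X)$. We agree that $\infty-1=\infty$.

\begin{definition}[Test of depth $\ell$]
\label{d:test}
Let $\ell\in\{1,2,\dots,\infty\}$. A model $\eta$ \emph{passes the test of depth $\ell$} iff:
\begin{enumerate}[label=(\alph*)]
\item whenever $s\sm t$, we have $s\su t$ and $s\in E_\ell$;
\item whenever $t\notin T_\eta$, every $s\in S$ supporting $t$ lies in $A_\eta(E_{\ell-1})$.
\end{enumerate}
The test of depth $\infty$ is called the \emph{full test}.
\end{definition}

Depth $1$ is exactly $S$-operational validity. The sets $E_\ell$ decrease with $\ell$, so deeper tests are more demanding. All of them rest on facts of the forms $d\te c$ and $c\nte s$, each of which a single answer from $i$ can establish. The full test does not call for an endless dialogue: it is enough to exhibit one suitable set $X\subseteq\Psi_\eta(X)$.

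\subsubsection{Theorem}

\begin{theorem}
\label{t:main}
If $S$ is adequate, then: i) the situation is clear-cut; ii) some model passes the full test; iii) every model that passes the full test is valid; iv) if $\Delta$ can be chosen within $S$, every $S$-operationally valid model is valid. Moreover, every CAC set is adequate, with $\Delta=S_{\mathrm{dec}}$ and $R=S_{\mathrm{res}}$.
\end{theorem}

The theorem of Cailloux and Meinard follows from i), ii), iv) and the last sentence. The next example shows that the extension is strict.

\begin{example}[Chain of replies]
\label{e:chain}
Let $m\geq1$, $T=\{t\}$ and $S=\{s_0,\dots,s_{2m}\}$, with $s_0\su t$ and $s_{j+1}\ta s_j$. For each even $j$, let $S^*$ also contain a decisive argument $s'_j\notin S$ that supports what $s_j$ supports and always trumps what $s_j$ trumps. There are no other arguments or relations. With $m=1$, this is essentially the weather forecast example of \citet{CM}: the analyst has a forecast, an objection to forecasts and a reply, but lacks the combined argument $s'_0$.

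Take for $\Delta$ the primed arguments. Then $R$ consists of the $s_j$ with $j$ even, the three conditions hold, and $T_i=\{t\}$. By Theorem~\ref{t:main}, the full test accepts only models that claim $t$. Yet the model that denies $t$, and merely cites $s_1$ against $s_0$, is $S'$-operationally valid for every $S'\subseteq S$. Hence no subset of $S$ is CAC.
\end{example}

\subsection{The exact domain of each test}

Let $F(X)$ be the set of members of $S$ that $X$ defends. Put $K_0=\emptyset$ and $K_\ell=F(K_{\ell-1})$, and let $K_\infty$ be the least fixed point of the monotone map $F$. For every $\ell$, put
\[
W_\ell=S^*\setminus{\ta}(K_\ell).
\]
Informally, $K_\ell$ holds the arguments established after $\ell$ rounds, and $W_\ell$ those not yet refuted. Note that $K_1=S\cap D$.

\begin{definition}[Efficiency at depth $\ell$]
The set $S$ is \emph{$\ell$-efficient} iff ${\su}(W_\ell)\subseteq{\su}(K_\ell)$.
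\end{definition}

\begin{theorem}
\label{t:exact}
Take any decision situation, any $S\subseteq S^*$ and any $\ell\in\{1,2,\dots,\infty\}$.
\begin{enumerate}[label=\roman*)]
\item Some model passes the test of depth $\ell$. The sets $T_\eta$ claimed by such models are exactly the sets $U$ with ${\su}(K_\ell)\subseteq U\subseteq{\su}(W_\ell)$.
\item If the situation is clear-cut, or if $\ell=1$, then $T_i$ is one of these sets. In that case, all the models that pass the test are valid iff $S$ is $\ell$-efficient.
\item If $S$ is $1$-efficient, the situation is clear-cut.
\end{enumerate}
\end{theorem}

At depth $1$, our notion coincides with the ``efficiency'' used in the appendix of \citet{CM}, where it is shown to imply the three conclusions of their theorem. Theorem~\ref{t:exact} adds that it is necessary. No weakening of their conditions can therefore take the original test beyond efficient sets. When efficiency fails in a clear-cut situation, the theorem still tells which propositions the test settles correctly: all those outside ${\su}(W_\ell)\setminus{\su}(K_\ell)$.

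\begin{example}[Chain of replies (cont.)]
In Example~\ref{e:chain}, $s'_0\in W_\ell$ for all $\ell$, whereas $s_0\in K_\ell$ iff $\ell\geq m+1$. Each additional round thus enlarges the domain of the test, and no finite depth suffices for all adequate sets. If we take $m=1$ and delete the primed arguments, $S$ remains $2$-efficient and every model passing the test of depth $2$ claims $t$, but now $T_i=\emptyset$. Clear-cutness therefore cannot be omitted from ii).
\end{example}

\section{Issues of elicitation}
\label{sec:elicit}

So far the model was given. We now ask how the analyst can find one. Let $S$ have $n$ members, $1\leq n<\infty$, and suppose that he knows which propositions they support. The \emph{question} $(u,v)$ asks $i$ whether $u$ trumps $v$. She may answer yes only if $u\te v$, and no only if $u\nte v$. When both answers are possible, her choice may depend in any way on the question and on all that has happened before. We count these questions.\footnote{The query of \citet{CM} covers $(u,v)$ and $(v,u)$ at once. This changes the counts by a factor of at most two.}

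Asking about every pair takes $n^2$ questions. One hopes for less when only a few arguments survive scrutiny. The difficulty is that the analyst does not know which ones, and that $i$ may endorse many objections that collapse later.

\subsection{An interview}

The analyst maintains a set $I$ of accepted arguments and a set $O$ of discarded ones. He also keeps a partial map $p$ from $S$ to $S$, where $p(v)$ is the objection on file against $v$. All three are initially empty. An argument $v\in S\setminus(I\cup O)$ is \emph{open} when $p(v)$ is undefined.

Each $u\in S$ has a \emph{score} $g_u$, initially $0$, and a \emph{weight}
\[
w_u=1+|p^{-1}(u)|+(\lambda-g_u)^{-2},
\]
where $\lambda$ is the unique number above $\max_ug_u$ such that $\sum_{u\in S}(\lambda-g_u)^{-2}=n$. The weights favor arguments that have already worked as objections, and their sum is at most $3n$.

As long as some argument is open, the analyst selects an open $v$. He forms the set $C$ of those $u\in S\setminus O$ for which $(u,v)$ has not yet been asked, and takes one of two steps.
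\begin{description}
\item[Search.] If $C\neq\emptyset$, he draws $u\in C$ with probability proportional to $w_u$ and asks $(u,v)$. If the answer is yes, the search is a \emph{success}: he adds $1/w_u$ to $g_u$, using the weight that served for the draw, and sets $p(v)=u$.
\item[Acceptance.] If $C=\emptyset$, he adds $v$ to $I$ and asks all the questions $(v,x)$, $x\in S$, not asked so far. He adds to $O$ every $x$ for which $(v,x)$ has been answered yes, now or earlier. He then erases every value of $p$ that lies in $O$.
\end{description}
At the end, he returns the model in which ${\sm}={\su}\cap(I\times T)$ and $\tm$ consists of the pairs answered yes.

We consider two particular ways of selecting $v$. In the \emph{sweeping order}, the analyst goes repeatedly through a fixed list of $S$, staying with each argument for as long as it is open. In the \emph{depth-first order}, used when $\te$ has no cycle within $S$, he keeps a stack. Before each step he pops the top for as long as it lies in $I\cup O$. If the stack is empty, he pushes any member of $S\setminus(I\cup O)$. He selects the top $v$, and after a success he pushes $p(v)$.

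\subsection{The number of questions}

Put $k_\ell=|S\cap W_\ell|$. The interview makes no use of these numbers.

\begin{theorem}
\label{t:upper}
In every decision situation, the interview stops after at most $n^2$ questions, and the answers collected establish that its model passes the full test. The expected number of questions is at most:
\begin{enumerate}[label=\roman*)]
\item $5k_\infty n\log_2(1+n/k_\infty)$, in any order;
\item $(6\ell+8)k_\ell n$ for every finite $\ell\geq1$, in the sweeping order;
\item $14k_\infty n$ in the depth-first order, if $\te$ has no cycle (and no loop) within $S$.
\end{enumerate}
If $S$ is adequate, the model is always valid and $k_\infty=|R|$. If moreover $\Delta\subseteq S$, as when $S$ is CAC, the sweeping order asks at most $14|R|n$ questions on average.
\end{theorem}

Chance thus affects only the duration of the interview. By Theorem~\ref{t:exact}, the model is also valid whenever the situation is clear-cut and $S$ is $\infty$-efficient.

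The next theorem applies to every adaptive way of asking questions, which we call a \emph{procedure}. A procedure is only required to output $T_i$.

\begin{theorem}
\label{t:lower}
Consider the situations with one proposition in which $S=S^*$ has $n$ members and ${\te}={\ta}$ has no cycle.
\begin{enumerate}[label=\roman*)]
\item Let $2\leq k\leq n$. Suppose that a randomized procedure is correct with probability at least $2/3$ whenever $S$ is CAC with at most $k$ resistant arguments. Then it asks at least $kn/216$ questions on average in one such situation.
\item Let $n$ be a multiple of $8$. Suppose that a deterministic procedure is correct whenever $S$ is adequate with at most $\lceil\log_2n\rceil+1$ resistant arguments. Then it asks at least $n^2/32$ questions in one such situation.
\end{enumerate}
\end{theorem}

For $k\geq2$, the order $kn$ is therefore optimal for CAC sets, for adequate sets with $\Delta\subseteq S$, and for adequate sets without cycles. In the situations of ii), our interview needs only $O(n\log n)$ questions on average, so the random draws cannot be dispensed with.

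\section{Significance of the results for decision analysis}
\label{sec:disc}

\subsection{What the conditions ask}

Condition~\ref{c:rein} is the property that Cailloux and Meinard derive, through their Lemma 1, from Answerability, Closure under reinstatement and Bounded width. The difference is that the decisive arguments may now lie outside $S$. It thereby becomes an assumption on how $i$ reasons, and ceases to be one on what the analyst has written down.

This has a price, expressed in Condition~\ref{c:rep}(a). That requirement is automatic when $\Delta\subseteq S$. Otherwise it asks that the analyst's resistant arguments do the work of $\Delta$ in every perspective.

Like the CAC conditions, ours concern arguments and perspectives that the analyst never meets. The interview cannot verify them. It produces a model that passes the full test in any case, and the conditions are what turns this fact into validity.

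\subsection{The results in perspective}

The map $F$ is the characteristic function of \citet{Dung}, restricted to $S$, with possible trumps used for attack and certain trumps used for defense. Condition~\ref{c:reg} is a variant of his well-foundedness. \citet{Mailly} studies grounded semantics with certain and uncertain attacks. The duality between $K_\infty$ and $W_\infty$ follows the alternating fixed point of \citet{VG}. For a single attack relation, it appears as Lemma 25 of \citet{AS}. What we add is the link between these constructions and the validation of models of $T_i$.

The term $(\lambda-g_u)^{-2}$ in our weights is the implicitly normalized forecaster of \citet{AB}, and the second bound of Lemma~\ref{l:scores} adapts the usual potential analysis of that method. The increments $1/w_u$ are the importance weights of \citet{Auer}. The term $|p^{-1}(u)|$ acts like a P\'olya urn. Keeping one objection per argument resembles the watched literals of satisfiability solvers. Part i) of Theorem~\ref{t:lower} uses a standard averaging argument, and \citet{Indyk} obtain a bound of the same order for verifying a set cover, with a different kind of query. We know of no earlier bounds on the number of questions needed to elicit a deliberated judgment.

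One question remains open. When $S$ contains cycles and the required depth is unbounded, our upper and lower bounds differ by a factor of order $\log(1+n/k)$, and we do not know which is closer to the truth.

\appendix
\section{Proofs}
\label{sec:proofs}

We begin with Theorem~\ref{t:exact}. Theorem~\ref{t:main} will follow once we know that adequate sets are $\infty$-efficient. We then analyze the interview, and end with the lower bounds.

\subsection{Validation}

Define two maps that reverse inclusion:
\[
\alpha(X)=S\setminus{\te}(X),\qquad\beta(X)=S^*\setminus{\ta}(X).
\]
Then $F=\alpha\beta$. Hence $W_\ell=\beta(K_\ell)$ and $K_\ell=\alpha(W_{\ell-1})$ for $1\leq\ell\leq\infty$. The sets $K_\ell$ increase with $\ell$ and the sets $W_\ell$ decrease. By the Knaster--Tarski theorem, $K_\infty$ is contained in every $Y$ such that $F(Y)\subseteq Y$.

\begin{lemma}[$K_\ell\subseteq W_\ell$ and $E_\ell\subseteq W_\ell$]
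\label{l:fix}
For $0\leq\ell\leq\infty$, we have $K_\ell\subseteq W_\ell$. For every model, $E_\ell\subseteq W_\ell$, with equality if ${\tm}={\te}$.
\end{lemma}

\begin{proof}
The set $W_\infty$ is a fixed point of $\beta\alpha$. It also contains every $X$ such that $X\subseteq\beta\alpha(X)$. Indeed, applying $\alpha$ to this inclusion gives $F(\alpha(X))\subseteq\alpha(X)$. Hence $K_\infty\subseteq\alpha(X)$, and $X\subseteq\beta\alpha(X)\subseteq W_\infty$.

Since $K_\infty$ defends its members, any argument trumping one of them lies in ${\ta}(K_\infty)$, hence outside $\alpha(K_\infty)$. So $K_\infty\subseteq\beta\alpha(K_\infty)$, and we get $K_\ell\subseteq K_\infty\subseteq W_\infty\subseteq W_\ell$.

Finally, $\Psi_\eta(X)=\beta(S\setminus A_\eta(X))$ and $A_\eta(X)\subseteq{\te}(X)$. Thus $\Psi_\eta(X)\subseteq\beta\alpha(X)$, with equality if ${\tm}={\te}$. The claim on $E_\ell$ follows by induction from $E_0=W_0=S^*$ for finite $\ell$, and from the first paragraph for $\ell=\infty$.
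\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
i) Let $\eta$ pass the test. Requirement (a) and Lemma~\ref{l:fix} give $T_\eta\subseteq{\su}(W_\ell)$. If $t\notin T_\eta$, requirement (b) places every supporter of $t$ from $S$ in ${\te}(W_{\ell-1})$, hence outside $K_\ell$. So ${\su}(K_\ell)\subseteq T_\eta$.

Conversely, let ${\su}(K_\ell)\subseteq U\subseteq{\su}(W_\ell)$. Such a $U$ exists by Lemma~\ref{l:fix}. Take ${\tm}={\te}$ and ${\sm}={\su}\cap(W_\ell\times U)$. Then $T_\eta=U$, and (a) holds because $E_\ell=W_\ell$. If $t\notin U$ and $s\in S$ supports $t$, then $s\notin K_\ell$. Hence $s\in{\te}(W_{\ell-1})=A_\eta(E_{\ell-1})$, which is (b).

ii) We have $D\subseteq W_j$ for every $j$, so $T_i\subseteq{\su}(W_\ell)$. It also follows that no member of $K_\ell=\alpha(W_{\ell-1})$ is trumped by a decisive argument. No proposition in ${\su}(K_\ell)$ is therefore untenable, and in a clear-cut situation ${\su}(K_\ell)\subseteq T_i$. For $\ell=1$ this inclusion holds in any case, since $K_1\subseteq D$. All passing models are then valid iff the interval in i) has a single element, that is, iff $S$ is $\ell$-efficient.

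iii) If $S$ is $1$-efficient, then ${\su}(W_1)\subseteq T_i$. All the supporters of a proposition outside $T_i$ thus lie in ${\ta}(K_1)\subseteq{\ta}(D)$.
\end{proof}

\begin{lemma}[Adequacy implies efficiency]
\label{l:adequate}
If $S$ is adequate, the situation is clear-cut, $S$ is $\infty$-efficient and $S\cap W_\infty=R$. If also $\Delta\subseteq S$, then $S$ is $1$-efficient and $S\cap W_1=R$.
\end{lemma}

\begin{proof}
The alternative of Condition~\ref{c:rep}(b) holds in fact for every $x\in S^*$. Its second branch is trivial for $x\in R$, and its first branch follows from Condition~\ref{c:rep}(a) for $x\in S\setminus R$.

We show that every $s\in R$ is defended by $\Delta$ and lies in $K_\infty$. Condition~\ref{c:reg} permits induction along $Q$, so assume this of all $a\in R$ with $a\mathrel{Q}s$. By Condition~\ref{c:rein}, each such $a$ satisfies ${\te}(a)\subseteq{\ta}(\Delta)$. As $s\notin{\ta}(\Delta)$, no member of $R$ trumps $s$.

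Let $c\te s$. The second branch of the alternative fails for $c$, since $s\notin{\te}(R)$. So some $a\in R$ trumps $c$. Then $a\mathrel{Q}s$, whence $c\in{\ta}(\Delta)$. By Condition~\ref{c:rep}(a), some $a'\in R$ always trumps $c$. Again $a'\mathrel{Q}s$, so $a'\in K_\infty$. Both $\Delta$ and $K_\infty$ therefore defend $s$, and $s\in F(K_\infty)=K_\infty$. This completes the induction.

Conditions~\ref{c:rein} and~\ref{c:rep}(a) now give ${\te}(R)\subseteq{\ta}(\Delta)\subseteq{\ta}(R)$, so these three sets are equal. Let $Z$ be their complement in $S^*$, and note that $S\cap Z=R$. The alternative and Condition~\ref{c:rein} yield
\[
{\su}(Z)\subseteq{\su}(R)\subseteq{\su}(\Delta)\subseteq T_i.
\]
A proposition outside $T_i$ thus has all its supporters in ${\ta}(\Delta)$, and the situation is clear-cut. From $R\subseteq K_\infty$ and Lemma~\ref{l:fix} we get $R\subseteq W_\infty\subseteq Z$. Hence $S\cap W_\infty=R$ and ${\su}(W_\infty)\subseteq{\su}(R)\subseteq{\su}(K_\infty)$.

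If $\Delta\subseteq S$, then $\Delta\subseteq K_1$, so $R\subseteq W_1\subseteq Z$. Hence $S\cap W_1=R$ and ${\su}(W_1)\subseteq{\su}(\Delta)\subseteq{\su}(K_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Claims i) to iv) follow from Lemma~\ref{l:adequate} and Theorem~\ref{t:exact}.

Now let $S$ be CAC and $\Delta=S_{\mathrm{dec}}$. Answerability gives $R=S_{\mathrm{res}}$. Condition~\ref{c:rep}(a) holds because $\Delta\subseteq R$. Covering gives Condition~\ref{c:rep}(b), and Bounded length gives Condition~\ref{c:reg}.

For Condition~\ref{c:rein}, we repeat the reasoning of \citet[Lemma 1]{CM}. Let $\Delta$ defend $s\in S$. By Bounded width, some finite $Y\subseteq\Delta$ defends $s$. If $s$ is not decisive, pick $d\in Y$. Then $d\neq s$, and $d$ does not trump $s$, because every argument trumping $s$ is itself trumped. Closure under reinstatement provides an $s'\in S$ that trumps and supports all that $s$ does and is defended by $Y\setminus\{d\}$. After at most $|Y|$ such replacements we reach a member of $\Delta$. By Answerability, it always trumps whatever it trumps.
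\end{proof}

\subsection{The interview}

\begin{lemma}[The returned model passes the full test]
\label{l:run}
The interview stops after at most $n^2$ questions and $n^2+n$ steps. The answers establish that its model passes the full test. At all times, $I\subseteq W_\infty$ and $O\cap K_\infty=\emptyset$.
\end{lemma}

\begin{proof}
No question is repeated, each search asks a question and each acceptance enlarges $I$. This gives the two bounds.

The values of $p$ lie outside $O$ after every step. Moreover,
\begin{equation}
\label{eq:inv}
\text{if $v$ is open and $(u,v)$ has been answered yes, then $u\in O$.}
\end{equation}
Indeed, a yes obtained during an acceptance puts $v$ in $O$. A yes obtained during a search sets $p(v)=u$, and this value stays until $u$ enters $O$.

Consequently, just before $v$ is accepted, $(u,v)$ has been answered no for every $u\in S\setminus O$. This includes $v$ and all the arguments accepted later. So $v$ never enters $O$, and $I\cap O=\emptyset$.

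At the end, put $X=S\setminus O$, so that $I\subseteq X$. Each $c\in S\setminus I$ lies in $A_\eta(X)$: the reply is a member of $I$ if $c\in O$, and is $p(c)$ otherwise. For $c\in I$ and $s\in X$, the question $(c,s)$ has been answered no, so $c\nte s$. Hence $X\subseteq\Psi_\eta(X)$, and $X\subseteq E_\infty$. Requirement (a) of Definition~\ref{d:test} follows from $I\subseteq X$. Requirement (b) follows because no member of $I$ supports a proposition outside $T_\eta$.

Lemma~\ref{l:fix} now gives $I\subseteq W_\infty$. Thus $O\subseteq{\te}(W_\infty)$, which is disjoint from $K_\infty=\alpha(W_\infty)$. Since $I$ and $O$ only grow, both facts held throughout.
\end{proof}

The plan for counting questions is to show that the scores of established arguments rise steadily in expectation, although they can never be large. We start with the second point.

\begin{lemma}[Scores stay small]
\label{l:scores}
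At all times, $g_a\leq\log_2(1+|p^{-1}(a)|)$ for every $a\in K_\infty$. After $H$ successes in all, $g_u\leq2+2H/n$ for every $u\in S$.
\end{lemma}

\begin{proof}
An argument $a\in K_\infty$ is never discarded, so $|p^{-1}(a)|$ is the number of successes it has obtained. At the $j$th one, its weight is at least $j$. Its score then rises by at most $1/j\leq\log_2(1+1/j)$. Summing over $j$ gives the first bound.

For the second, put
\[
\Lambda=\min_{\mu>\max_ug_u}\Big(\mu+\frac1n\sum_{u\in S}\frac1{\mu-g_u}\Big).
\]
The function minimized is convex and its derivative vanishes at $\lambda$. Initially $\Lambda=2$, and $\Lambda$ always exceeds every score.

Consider a success obtained by $u$, and let $x=\lambda-g_u$ just before it. The increment $\delta=1/w_u$ satisfies
\[
\delta\leq\frac{x^2}{1+x^2}\leq\min\{x/2,\;x^2\}.
\]
The old $\lambda$ thus still exceeds all the scores. Using it as a value of $\mu$ shows that $\Lambda$ rises by at most
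\[
\frac1n\Big(\frac1{x-\delta}-\frac1x\Big)=\frac{\delta}{nx(x-\delta)}\leq\frac{2\delta}{nx^2}\leq\frac2n.
\]
No other step changes $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The first assertion is in Lemma~\ref{l:run}. Fix $1\leq\ell\leq\infty$ and write $k=k_\ell$. By Lemmas~\ref{l:fix} and~\ref{l:run}, $K_\ell$ and $I$ have at most $k$ members each. Also $k\geq1$, since $k=n$ when $K_\ell$ is empty.

Acceptances ask at most $kn$ questions in all. So do the searches whose selected argument lies in $W_\ell$. Call the other searches \emph{costly}, and let $N$ be their number. Let $\tau$ be the first moment between steps at which $S\setminus W_\ell\subseteq O$, or the end of the interview if there is none. No costly search occurs after $\tau$.

Consider a costly search with selected argument $v$, and condition on everything that precedes the draw. Some $a\in K_\ell$ always trumps $v$, and $a\notin O$. The question $(a,v)$ has not been asked: its answer would have been yes, against \eqref{eq:inv}. So $a\in C$, and $a$ is drawn with probability at least $w_a/(3n)$. In that event $i$ must answer yes, and $g_a$ rises by $1/w_a$.

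The sum $\sum_{a\in K_\ell}g_a$ therefore rises by at least $1/(3n)$ in conditional expectation at each costly search, and it never falls. Adding over the boundedly many steps up to $\tau$ gives
\begin{equation}
\label{eq:count}
\mathbb{E}[\text{number of questions}]\leq2kn+\mathbb{E}[N]\leq2kn+3n\,\mathbb{E}\Big[\sum_{a\in K_\ell}g_a(\tau)\Big].
\end{equation}

i) Take $\ell=\infty$. The sets $p^{-1}(a)$ are disjoint subsets of $S$. By Lemma~\ref{l:scores} and concavity, the sum in \eqref{eq:count} is at most $k\log_2(1+n/k)$. This logarithm is at least $1$, and the bound follows.

ii) We claim that $K_j\subseteq I$ after $j$ sweeps, counting sweeps after the end of the interview as idle. This is clear for $j=0$. If it holds for $j-1$, then $S\cap{\ta}(K_{j-1})\subseteq O$ throughout sweep $j$. All the members of $S$ that trump a given $v\in K_j$ are then discarded. So $p(v)$ is undefined, and no search on $v$ can succeed. As $v\notin O$, it is accepted by the end of that sweep, which proves the claim.

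It follows that $\tau$ occurs within $\ell$ sweeps. Each sweep has at most $n$ successes, so $g_a(\tau)\leq2+2\ell$ by Lemma~\ref{l:scores}. The right side of \eqref{eq:count} is then at most $(6\ell+8)kn$.

iii) Take $\ell=\infty$. Each member of the stack trumps the one just below it, and each popped argument lies in $I\cup O$. The selected top $v$ is indeed open. For if $p(v)=u$, then $u$ was pushed above $v$ and has been popped. Since $u\notin O$, we would have $u\in I$ and hence $v\in O$.

Suppose that $u$ obtains a success against $v$. Then $u\notin O$. Also $u\notin I$, since all the questions $(u,x)$ would otherwise have been asked. Finally, $u$ is not on the stack, since $u\te v$ would close a cycle. Thus $u$ is pushed for the first time. There are at most $n$ successes, every score is at most $4$, and the right side of \eqref{eq:count} is at most $14kn$.

The statements about adequate sets follow from Theorem~\ref{t:main}, Lemma~\ref{l:adequate} and ii) with $\ell=1$.
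\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
i) Let $q=\lfloor k/2\rfloor$. Divide $S$ into $q$ objections, which support nothing, and $n-q$ supporters of $t$. Given a map $\rho$ from supporters to objections, let $\sigma_\rho$ be the situation whose trumping pairs are the $(\rho(z),z)$. Let $\sigma_{\rho,z}$ be obtained by deleting the pair $(\rho(z),z)$. Then $T_i=\emptyset$ in $\sigma_\rho$ and $T_i=\{t\}$ in $\sigma_{\rho,z}$.

In all these situations $S$ is CAC. Covering and Answerability are immediate. Only decisive arguments trump anything, so one may take $s'=s$ in Closure under reinstatement, every defended argument is decisive, and no $Q$-chain has two links. At most $q+1\leq k$ arguments are resistant.

Run the procedure on $\sigma_\rho$ and on $\sigma_{\rho,z}$ with the same random choices. The two runs agree until $(\rho(z),z)$ is asked. Their probabilities of outputting $\emptyset$ differ by at least $1/3$, so this question is asked with probability at least $1/3$.

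Now draw $\rho$ uniformly. The situation $\sigma_{\rho,z}$ does not depend on $\rho(z)$. Hence, with probability at most $1/6$, the question $(\rho(z),z)$ is among the first $\lfloor q/6\rfloor$ questions of the form $(u,z)$. This event is the same in both runs. So, with probability at least $1/6$, the run on $\sigma_\rho$ asks more than $q/6$ questions of that form. Summing over $z$, the expected number of questions is at least $(n-q)q/36$, and some fixed $\rho$ does at least as badly. Since $n-q\geq n/2$ and $q\geq k/3$, this is at least $kn/216$.

ii) Let half of the arguments support $t$. We answer the procedure as follows. Call $v$ \emph{heavy} once $n/8$ distinct questions $(u,v)$ have been answered, and \emph{light} until then. A new question $(u,v)$ is answered yes iff $v$ is heavy and $u$ is light. A repeated question receives its earlier answer.

Consider any moment at which fewer than $n^2/32$ questions have been answered. Fewer than $n/4$ arguments are heavy. So some supporter $z$ is light, and more than $n/4$ non-supporters are light. For each $v$, at most $n/8$ light arguments $u$ have had $(u,v)$ answered no.

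Draw $\lceil\log_2n\rceil$ light non-supporters uniformly and independently. For a given $v$, the probability that $(u,v)$ has been answered no for all the drawn $u$ is less than $1/n$. Hence there is a set $B_0$ of at most $\lceil\log_2n\rceil$ light non-supporters such that, for each $v$, some question $(u,v)$ with $u\in B_0$ has not been answered no.

Let $B$ be either $B_0$ or $B_0\cup\{z\}$. Take as trumping pairs those answered yes, together with the pairs in $B_0\times(S\setminus B)$ not answered no. This situation agrees with all the answers. It has no cycle: list $B$ first, then the other light arguments, then the heavy ones from the most recently heavy to the earliest, and every trumping pair goes forward in the list.

The decisive arguments are exactly the members of $B$, and they trump all the others. So $S$ is adequate with $\Delta=R=B$. But $T_i=\emptyset$ for one choice of $B$ and $T_i=\{t\}$ for the other, so the procedure cannot have stopped. Applying this after $n^2/32-1$ answers gives a situation in which it asks at least $n^2/32$ questions.
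\end{proof}

\end{document}
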